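\documentclass[12pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lem}{Lemma}
\newcommand{\CC}{\mathsf{C}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\bs}[1]{\boldsymbol{#1}}
\newcommand{\mc}[1]{\mathcal{#1}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}

\begin{document}

\title{Capacity of Two-User Asynchronous Gaussian Interference Channels with Stochastic Data Arrival: Exact under Strong Interference and within One Bit Otherwise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies the real two-user Gaussian interference channel with stochastic data arrival (GIC-SDA) and no feedback. Each transmitter sends finitely many bursts, and the bursts of the two users may overlap partially. Each receiver listens at all times and must recover all bits released so far at prescribed deadlines, which may be as early as the end of every burst. Earlier work on this channel gives achievable rates for point-to-point codes. We prove inner and outer bounds that, for fixed burst timing, differ by at most half a bit per codeword symbol for each weak cross link. The capacity region is thus found exactly under strong interference, within half a bit under mixed interference and within one bit under weak interference. The gap does not depend on the powers or on the number, lengths and offsets of the bursts. The bounds hold for all offsets simultaneously, so they also bound the least outage probability from both sides when the offset is unknown to the transmitters. They extend to encoders with memory across bursts and to causal encoders that receive their bits gradually. The code superposes two Gaussian tree codes and feeds the common layer from a last-in first-out stack. The converse follows, slot by slot, the information that each transmitter leaks to the unintended receiver. An example shows an unbounded gain over treating interference as noise, over decoding the interfering message, and over using a separate synchronous code on each overlap interval.
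\end{abstract}

\section{Introduction}
\subsection{Summary of prior art}
The synchronous two-user Gaussian interference channel (GIC) with permanently available data is understood up to a small gap. Its capacity region under strong interference was found by Han and Kobayashi~\cite{HK} and Sato~\cite{sato}. For arbitrary gains, Etkin, Tse and Wang~\cite{etw} proved that Han--Kobayashi coding is within half a bit per real dimension of capacity. Their argument was generalized in~\cite{tt} and extended to finite-state compound channels in~\cite{rpv}. A recent preprint~\cite{counter} reports that Gaussian Han--Kobayashi coding is not always exactly optimal.

Block asynchrony between transmitters that are always active is studied in \cite{cmp,hh} for the multiple access channel. For the GIC, the results of~\cite{dtd} on treating interference as noise without time sharing carry over to this kind of asynchrony. Unequal decoding times are formulated for general networks in~\cite{le}. Reference~\cite{dong} derives achievable rates for two codewords that start together and have different lengths, under very strong interference, by decoding the longer one early.

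The closest work is that of Moshksar~\cite{mok}, who introduced the GIC with stochastic data arrival (GIC-SDA). A codeword leaves the transmitter as soon as the buffer can fill it, so one burst may meet several interfering bursts, each over part of its length. The main result of~\cite{mok}, Propositions~5--7 there, gives sufficient conditions for decoding Gaussian codewords when interference is treated as noise. These conditions yield an outage probability when the offset between the users is unknown and an achievable region when it is known. The sequel~\cite{mok2} defines the problem for general causal encoders. It bounds the outage level from above using point-to-point block codes, with interference either decoded or treated as noise. The only converse in these two papers is the interference-free bound, and we know of no other converse for this model.

\subsection{Contributions}
We describe a code by a \emph{profile} $\Pi$, which gives a common power, a private power and a common rate for each user as functions of time. To each profile and each pair $\nu$ of activation times we attach explicit numbers $\Lambda_1(\Pi,\nu)$ and $\Lambda_2(\Pi,\nu)$. Let $\Delta\in\{0,\frac12,1\}$ be half the number of weak cross links. For the arrival models and deadlines of Section~II, Theorem~\ref{main} states the following.

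1- Every profile yields one sequence of codes under which user~$i$ is decoded at every $\nu$ with $R_i<\Lambda_i(\Pi,\nu)$.

2- Every sequence of codes yields one profile such that $R_i\le\Lambda_i(\Pi,\nu)+\Delta$ at every $\nu$ at which user~$i$ is decoded.

The conditions of~\cite{mok} are the case of constant private power and no common layer. Both design problems of~\cite{mok} are settled up to the gap $\Delta$ at fixed burst timing. For an unknown offset the answer is an optimization over profiles (Corollary~\ref{outage}). For a known offset it is finite-dimensional (Corollary~\ref{region}). These results do not follow from applying the synchronous theory to each overlap interval, since that approach can lose an unbounded number of bits (Section~VII).

Several ingredients are borrowed. Rate splitting, and its superposition form in which the interfering common message need not be decoded correctly, come from \cite{HK,cmge}. Random tree codes, analyzed through the first time at which a wrong path leaves the true one, are standard in streaming problems \cite{cds,kd}. The side information in our converse is that of \cite{etw,tt}. Leaked mutual information is used as a measure of disturbance in~\cite{be}. Our additions are to resolve the leakage in time, to match the resulting bound by means of a stack, and to handle the partially received bursts of a strong interferer without loss (Lemma~\ref{peel}).

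\subsection{Notation}
Random quantities are bold. Logarithms are to base 2, $\CC(x):=\frac12\log(1+x)$ and $x^+:=\max\{x,0\}$. The user other than $i$ is $i':=3-i$. Slots are integers, and slot $l$ corresponds to the scaled time $l/n$, where $n\to\infty$. For a sequence $\bs y$, the part up to and including slot $l$ is $\bs y^l$. We write $|\mc S|$ for the Lebesgue measure of $\mc S\subset\mathbb R$, $\ind_{\mc S}$ for its indicator, and $\#$ for cardinality. Integrals are over scaled time.

\section{System Model}
\subsection{Signalling and channel model}
In slot $l=1,2,\ldots$, receiver $i$ (Rx~$i$) observes
\begin{equation}
\bs y_{i,l}=\bs x_{i,l}+\sqrt{a_{i'}}\,\bs x_{i',l}+\bs z_{i,l},
\end{equation}
where $\bs x_{i,l}$ is the signal of transmitter $i$ (Tx~$i$), $a_1,a_2>0$, and each noise sequence is i.i.d.\ $\mathrm N(0,1)$. There is no feedback. The link from Tx~$i$ to Rx~$i'$ is \emph{weak} if $a_i<1$. Thus
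\begin{equation}
\Delta:=\tfrac12\big(\ind_{a_1<1}+\ind_{a_2<1}\big).
\end{equation}
Tx~$i$ is activated at slot $\lfloor n\nu_i\rfloor$, where $\nu=(\nu_1,\nu_2)\in(0,\infty)^2$. Slots and scaled times counted from this activation are called \emph{local}.

\subsection{Data arrival}
Data bits are independent and fair. The rate $R_i\ge0$ is measured in bits per codeword symbol. A transmitter may send only in its \emph{open} slots, and a symbol may depend only on bits already \emph{released} to the encoder. Each transmitter follows one of three models, described in local time.

\begin{itemize}
\item \textbf{Model B (blocks).} There are $N_i$ disjoint bursts. Burst $j$ consists of the open slots $\bs\tau_i^{(j)}+1,\ldots,\bs\tau_i^{(j)}+n_i$, where $n_i/n\to\theta_i>0$ and $\bs\tau_i^{(j)}/n\to j\mu_i$ in probability. Here $\mu_i>0$, and $\mu_i>\theta_i$ if $N_i>1$. A batch of $\lfloor n\theta_iR_i\rfloor$ bits is released at the start of each burst, and the burst depends on no other bits.
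\item \textbf{Model M (memory).} This is Model~B, except that burst $j$ may depend on batches $1,\ldots,j$.
\item \textbf{Model G (gradual release).} The open slots are $1,\ldots,\bs n_i$, where $\bs n_i/n\to\theta_i>0$ in probability. There are $\lfloor n\theta_iR_i\rfloor$ bits. The number released by slot $l$ is $R_i\min\{l,n\theta_i\}+o(n)$, uniformly in $l\ge0$, in probability.
\end{itemize}
Model~B is the setting of~\cite{mok}, where $R_i$ is called the codebook rate. Bernoulli arrivals of mean rate $\lambda_i$ with immediate transmission give $\mu_i=\theta_iR_i/\lambda_i$. Model~G is the arrival model of~\cite{mok2}.

Let $\bs\omega_i$ collect the arrival times and the open slots of Tx~$i$. Its law does not depend on $\nu$. The variables $\bs\omega_1,\bs\omega_2$, the data and the noise are independent.

To treat the models together, we divide the activity of Tx~$i$ into \emph{frames}, which share no bits and no open slots. The set of its frames is $\mc F_i$. Frame $u$ has a nominal window $\mc I_u$ and a set $\mc B_u$ of release times:
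\begin{itemize}
\item In Model~B, each burst is a frame, with $\mc I_u=[j\mu_i,j\mu_i+\theta_i]$ and $\mc B_u=\{j\mu_i\}$.
\item In Model~M there is one frame, with $\mc I_u=\bigcup_{j=1}^{N_i}[j\mu_i,j\mu_i+\theta_i]$ and $\mc B_u=\{\mu_i,\ldots,N_i\mu_i\}$.
\item In Model~G there is one frame, with $\mc I_u=\mc B_u=[0,\theta_i]$.
\end{itemize}
We put $\mc I_i:=\bigcup_{u\in\mc F_i}\mc I_u$.

\subsection{Transmission power, deadlines and reliability}
For given $E_1,E_2>0$, every realization must satisfy
\begin{equation}\label{energy}
\sum_l \bs x_{i,l}^2\le nE_i .
\end{equation}
The asymptotic constraint of~\cite{mok}, an average power of at most $P_i$ over the activity period, is the case $E_i=P_i(N_i\mu_i+\theta_i)$.

Rx~$i$ has a finite set $\mc D_i$ of \emph{deadlines}, given in the local time of Tx~$i$. All of them exceed $\min\mc I_i$, and the last is at least $\max\mc I_i$. In Models~B and~M no deadline lies in an interval $[j\mu_i,j\mu_i+\theta_i)$ with $1\le j\le N_i$, and the bits \emph{due} at $D$ are the batches with $j\mu_i<D$. In Model~G they are the first $\lfloor nR_i\min\{D,\theta_i\}\rfloor$ bits. The receiver estimates them from everything it has observed up to a prescribed local slot $d=nD+o(n)$. Decoding each burst as it ends, as in~\cite{mok}, corresponds to $\mc D_i=\{j\mu_i+\theta_i:1\le j\le N_i\}$.

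A \emph{code sequence} specifies the encoders and decoders for every $n$. The encoders do not depend on $\nu$; a design for a known offset is a code sequence that is evaluated at that offset only. The encoder of Tx~$i$ may depend on $\bs\omega_i$ and may use different codebooks in different bursts. Both receivers know all codebooks. User~$i$ is \emph{reliable at} $\nu$ if, at each of its deadlines, the expected number of wrongly estimated due bits is $o(n)$.

\section{Profiles, cuts and the main theorem}
A \emph{profile} $\Pi=(\kappa_i,\pi_i,\rho_i)_{i=1,2}$ consists of nonnegative integrable functions of local time. Those with index $i$ vanish outside $\mc I_i$, and
\begin{equation}
\int(\kappa_i+\pi_i)\le E_i .
\end{equation}
Here $\kappa_i$ is the common power, $\pi_i$ is the private power, and $\rho_i$ is the rate at which bits may enter the common layer.

Whenever we consider Rx~$i$, we use the local axis of Tx~$i$. The windows and functions of Tx~$i'$ are then translated by $\nu_{i'}-\nu_i$, without a change of notation. A \emph{cut} for Rx~$i$ consists of
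\begin{itemize}
\item a deadline $D\in\mc D_i$;
\item times $t_u\le s_u\le D$ with $t_u\in\mc B_u\cup\{D\}$, for each $u\in\mc F_i$;
\item a time $s_v\le D$, for each $v\in\mc F_{i'}$.
\end{itemize}
It determines the sets
\begin{equation}
\mc U:=\bigcup_{u\in\mc F_i}\mc I_u\cap(t_u,s_u],\qquad
\mc V:=\bigcup_{u\in\mc F_i}\mc I_u\cap(s_u,D],\qquad
\mc W:=\bigcup_{v\in\mc F_{i'}}\mc I_v\cap(s_v,D].
\end{equation}
A cut describes a way of being wrong. The private layer of Tx~$i$ is wrong on $\mc U\cup\mc V$, its common layer is wrong on $\mc V$, and the common layer of Tx~$i'$ is wrong on $\mc W$. The \emph{length} of the cut is $L:=|\mc U|+|\mc V|$, and its \emph{value} is
\begin{equation}\label{Phi}
\Phi:=\int_{\mc U}\rho_i-\int_{\mc W}\rho_{i'}
+\int\CC\!\left(\frac{\pi_i\ind_{\mc U\cup\mc V}+\kappa_i\ind_{\mc V}+a_{i'}\kappa_{i'}\ind_{\mc W}}{1+a_{i'}\pi_{i'}}\right).
\end{equation}
Define
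\begin{equation}
\Lambda_i(\Pi,\nu):=\inf\big\{\Phi/L:\ \text{cuts for Rx~$i$ with } L>0\big\}.
\end{equation}

\begin{theorem}\label{main}
Let $a_1,a_2>0$ and let each transmitter follow Model~B, M or~G. Fix the rates, timing, energies and deadlines as in Section~II.
\begin{itemize}
\item[(a)] For every profile $\Pi$ there is a code sequence such that, for $i=1,2$, user~$i$ is reliable at every $\nu$ with
\[
R_i<\Lambda_i(\Pi,\nu).
\]
The receivers know neither $\nu$ nor $\bs\omega_1,\bs\omega_2$. In Models~B and~M, the probability that any due bit is wrong tends to zero at such $\nu$.
\item[(b)] For every code sequence there is a profile $\Pi$ such that, for $i=1,2$ and every $\nu$ at which user~$i$ is reliable,
\[
R_i\le\Lambda_i(\Pi,\nu)+\Delta .
\]
This holds even if the receivers are told the activation slots and $\bs\omega_1,\bs\omega_2$.
\end{itemize}
\end{theorem}
Part~(a) is Proposition~\ref{ach}. Part~(b) follows from Propositions~\ref{outer} and~\ref{gap}.

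\textbf{Remark}- In Model~B, take $\kappa_i=\rho_i=0$ and $\pi_i=\gamma_i\ind_{\mc I_i}$. If burst $j$ of Tx~$i$ meets interference over a total length $\ell_j$, then
\[
\theta_i\Lambda_i=\min_j\Big\{\ell_j\,\CC\Big(\frac{\gamma_i}{1+a_{i'}\gamma_{i'}}\Big)+(\theta_i-\ell_j)\,\CC(\gamma_i)\Big\}.
\]
Part~(a) then gives the decoding conditions of \cite[Propositions~5--7]{mok}.

\section{Decoding strategy and achievability results}
\subsection{Encoding}
Fix a profile. We first remove the randomness of the timing by guard intervals. Let $\zeta_n\to0$, and let $\mc L_u$ be the set of local slots $l$ with $[l/n-\zeta_n,l/n+\zeta_n]\subseteq\mc I_u$. We call these slots \emph{usable}. For $u\in\mc F_i$ define
\begin{equation}\label{bdef}
b_u(l):=\begin{cases}
\lfloor n\theta_iR_i\rfloor\cdot\#\{t\in\mc B_u:t<l/n\}&\text{in Models B and M},\\
\big\lfloor R_i(\min\{l,n\theta_i\}-n\zeta_n)^+\big\rfloor&\text{in Model G}.
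\end{cases}
\end{equation}
If $\zeta_n$ tends to zero slowly enough, the following event has probability tending to one: for all $u$ and all $l\in\mc L_u$, slot $l$ is open for frame $u$ and the first $b_u(l)$ bits of that frame have been released by then. We say that the timing is \emph{regular} on this event.

Write $\bar f(l)$ for the average of a function $f$ over $((l-1)/n,l/n]$. For $u\in\mc F_i$ and $l\in\mc L_u$ put
\[
\kappa_{u,l}:=(1-n^{-1/4})\min\{\bar\kappa_i(l),\log n\},\qquad
\pi_{u,l}:=(1-n^{-1/4})\min\{\bar\pi_i(l),\log n\},\qquad
\rho_{u,l}:=\bar\rho_i(l).
\]
These numbers are zero for $l\notin\mc L_u$. Let
\[
c_{u,l}:=\Big\lfloor\sum_{k\le l}\rho_{u,k}\Big\rfloor-\Big\lfloor\sum_{k<l}\rho_{u,k}\Big\rfloor .
\]

Each frame keeps a stack. In slot $l$ it pushes its bits numbered $b_u(l-1)+1,\ldots,b_u(l)$. It then pops the top $c_{u,l}$ bits, or all bits if fewer are present. The indices of the bits pushed and popped in each slot do not depend on their values.

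In slot $l\in\mc L_u$, the transmitter sends the sum of two codebook entries:
\begin{itemize}
\item a \emph{common} symbol with law $\mathrm N(0,\kappa_{u,l})$, indexed by $u$, $l$ and the values of all bits of the frame popped so far;
\item a \emph{private} symbol with law $\mathrm N(0,\pi_{u,l})$, indexed by $u$, $l$ and the values of all bits of the frame pushed so far.
\end{itemize}
All entries are drawn independently. Nothing is sent in other slots.

\subsection{Estimating the activation times}
Choose $A_1,A_2>0$ with $A_i\ne\sqrt{a_{i'}}A_{i'}$ for $i=1,2$. Tx~$i$ adds the \emph{marker} $A_in^{1/4}$ to the symbol in its first usable slot. Rx~$i$ rounds each $n^{-1/4}\bs y_{i,l}$ to the nearest of the four distinct numbers
\[
0,\qquad A_i,\qquad \sqrt{a_{i'}}A_{i'},\qquad A_i+\sqrt{a_{i'}}A_{i'} .
\]
It thereby locates the markers, which it subtracts. A marker reveals all usable slots of its sender. A transmitter whose marker has not arrived has sent nothing.

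Frame $u\in\mc F_i$ is given the energy budget
\begin{equation}\label{budget}
(1-n^{-1/4})\,n\int_{\mc I_u}(\kappa_i+\pi_i)+\frac{n^{3/4}E_i}{\#\mc F_i}.
\end{equation}
The frame falls silent permanently when its next symbol would exceed this budget, would occupy a slot that is not open for it, or would need an unreleased bit. Thus (\ref{energy}) and the restrictions of Section~II.B always hold.

\subsection{Decoding}
At a decoding slot $d$, a \emph{hypothesis} of Rx~$i$ assigns values to all bits pushed by Tx~$i$ and all bits popped by Tx~$i'$ up to $d$. Let $\hat{\bs x}_l$ be the received signal that it predicts from both layers of Tx~$i$ and the common layer of Tx~$i'$. Let $\mc L$ be the set of slots up to $d$ that are usable for at least one transmitter. The receiver chooses a hypothesis that minimizes
\begin{equation}\label{metric}
\sum_{l\in\mc L}\frac{(\bs y_{i,l}-\hat{\bs x}_l)^2}{\sigma_l^2},\qquad
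\sigma_l^2:=1+a_{i'}\sum_{v\in\mc F_{i'}}\pi_{v,l}.
\end{equation}
It outputs the values assigned to its own due bits. In Model~G, the $o(n)$ due bits that have not been pushed are guessed.

\begin{proposition}\label{ach}
There is a sequence of realizations of the codebooks for which this scheme has the properties stated in Theorem~\ref{main}(a).
\end{proposition}
\begin{proof}
See Appendix~A.
\end{proof}

\section{Converse results}
We associate three functions with an arbitrary encoder of Tx~$i$. The first, $p_i$, is its power. The second, $r_i$, is the rate at which Rx~$i'$ would gain information about the data of Tx~$i$ if Tx~$i'$ were silent. The third, $m_i$, is the causal mean square error of the same observer; it is needed only when $a_i<1$. None of the three depends on the offset. This is why one profile serves for all $\nu$.

\begin{proposition}\label{outer}
For every code sequence as in Theorem~\ref{main}(b) there are nonnegative integrable functions $p_i,m_i,r_i$ of local time, vanishing outside $\mc I_i$, that satisfy
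\begin{equation}\label{lin}
\int p_i\le E_i,\qquad m_i\le p_i,\qquad a_im_i\le\ind_{a_i<1},\qquad \tfrac{\log e}{2}\,a_im_i\le r_i
\end{equation}
for $i=1,2$ and have the following property. If user~$i$ is reliable at $\nu$, then every cut for Rx~$i$ obeys
\begin{equation}\label{Phibar}
R_iL\le\overline\Phi:=\int_{\mc U}r_i-\int_{\mc W}r_{i'}
+\int\CC\big(m_i\ind_{\mc U}+p_i\ind_{\mc V}+a_{i'}p_{i'}\ind_{\mc W}\big).
\end{equation}
\end{proposition}
\begin{proof}
See Appendix~B.
\end{proof}

\begin{proposition}\label{gap}
Let $p_i,m_i,r_i$ be nonnegative integrable functions that vanish outside $\mc I_i$ and satisfy (\ref{lin}). Put $\delta_i:=\CC(a_im_i)$. Then
\[
\kappa_i:=p_i-m_i,\qquad \pi_i:=m_i,\qquad \rho_i:=r_i-\delta_i
\]
is a profile, and $\Phi\ge\overline\Phi-\Delta L$ for every $\nu$ and every cut.
\end{proposition}
\begin{proof}
Since $\CC(x)\le\frac{\log e}{2}x$, (\ref{lin}) gives $\rho_i\ge0$. It also gives $\kappa_i\ge0$, the energy constraint, and $\delta_i\le\frac12\ind_{a_i<1}$. The last integrand in (\ref{Phi}) equals
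\[
\CC\big(m_i\ind_{\mc U}+p_i\ind_{\mc V}+a_{i'}p_{i'}\ind_{\mc W}+a_{i'}m_{i'}(1-\ind_{\mc W})\big)-\delta_{i'} .
\]
This is at least the last integrand in (\ref{Phibar}) minus $\delta_{i'}$. Both integrands vanish outside $\mc U\cup\mc V\cup\mc W$. Therefore
\[
\overline\Phi-\Phi\le\int_{\mc U}\delta_i-\int_{\mc W}\delta_{i'}+\int_{\mc U\cup\mc V\cup\mc W}\delta_{i'}
\le\int_{\mc U\cup\mc V}(\delta_i+\delta_{i'})\le\Delta L. \qedhere
\]
\end{proof}
The loss on $\mc W$ cancels in the last display. The gap is therefore independent of how long the interfering bursts are.

\section{The admissible sets and the probability of outage}
Let $\bs\nu$ have an arbitrary distribution and be unknown to the transmitters. For a code sequence, the \emph{admissible set} $\mc A_i$ consists of all $\nu$ at which user~$i$ is reliable. Following~\cite{mok}, outage is the event $\bs\nu\notin\mc A_1\cap\mc A_2$. Let $\epsilon^*$ be the infimum of its probability over all code sequences with the given rates, timing, energies and deadlines.

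\begin{corollary}\label{outage}
Under the assumptions of Theorem~\ref{main},
\begin{equation}
\inf_\Pi\PP\Big(\min_{i}\{\Lambda_i(\Pi,\bs\nu)-R_i\}<-\Delta\Big)\le\epsilon^*\le
\inf_\Pi\PP\Big(\min_{i}\{\Lambda_i(\Pi,\bs\nu)-R_i\}\le0\Big).
\end{equation}
\end{corollary}
\begin{proof}
Part~(a) of Theorem~\ref{main} gives $\mc A_i\supseteq\{\Lambda_i>R_i\}$, and part~(b) gives $\mc A_i\subseteq\{\Lambda_i\ge R_i-\Delta\}$. It remains to check measurability. The error rates are functions of the activation slots, so $\mc A_i$ is measurable. For a fixed cut, $\Phi$ is continuous in $\nu$ because translation is continuous in $L^1$. Hence $\Lambda_i$ is upper semicontinuous.
\end{proof}
For $a_1,a_2\ge1$, the two bounds differ only in whether a tie counts as outage. The same inclusions bound the outage probability of each user separately, which is the criterion of~\cite{mok2}. The receivers in~\cite{mok2} listen only while their own transmitter is active. Our lower bounds apply to them as well, whereas our code uses receivers that listen at all times, as in~\cite{mok}.

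\section{The capacity region for a known offset}
Fix $\nu$ together with the windows, release times, energies and deadlines. The capacity region $\mc C_\nu$ is the closure of the set of pairs $(R_1,R_2)$ for which some code sequence makes both users reliable at $\nu$.

Place the windows and deadlines of both users on one axis. The \emph{grid} consists of the deadlines and the endpoints of the intervals that make up the windows. A \emph{cell} is an interval between consecutive grid points. If every burst is decoded as it ends, there are fewer than $2N_1+2N_2$ cells. A \emph{step profile} is constant on every cell. A \emph{grid cut} is a cut, possibly of length zero, all of whose times are grid points. Define $\mc R_\nu$ as the set of $(R_1,R_2)\in[0,\infty)^2$ for which some step profile satisfies
\begin{equation}\label{finite}
R_iL\le\Phi\quad\text{for every $i$ with $R_i>0$ and every grid cut for Rx~$i$}.
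\end{equation}
This description has at most six variables per cell and finitely many inequalities.

\begin{corollary}\label{region}
Under the assumptions of Theorem~\ref{main}, $\mc R_\nu\subseteq\mc C_\nu$. If both users can be made reliable at rates $(R_1,R_2)$, then
\[
\big((R_1-\Delta)^+,(R_2-\Delta)^+\big)\in\mc R_\nu .
\]
In particular, $\mc C_\nu$ is the closure of $\mc R_\nu$ when $a_1,a_2\ge1$. In that case one may take $\pi_1=\pi_2=0$, and the constraints (\ref{finite}) are convex.
\end{corollary}
\begin{proof}
See Appendix~C.
\end{proof}

\textbf{Remark}- In \cite[Section~VI]{mok} the arrival rates $\lambda_i$ are fixed, so the timing varies with the rates through $\mu_i=\theta_iR_i/\lambda_i$. To test a pair $(R_1,R_2)$ in that formulation, evaluate $\mc R_\nu$ at the resulting $\mu_i$ and $E_i$. For $a_1,a_2\ge1$, the pair is achievable only if it lies in this region, and it is achievable if a point of the region exceeds it in both coordinates. When $\Delta>0$, lowering $R_i$ by $\Delta$ at fixed timing means lowering $\lambda_i$ in the same proportion.

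\textbf{Example}- In Model~B, let $N_1=N_2=1$. On a common axis, let $\mc I_2=[0,3]$ and $\mc I_1=[1,2]$, and let each burst be decoded as it ends. For $\gamma>0$ put $E_1=\gamma$, $E_2=3\gamma$ and $\phi:=\CC(\gamma)$. Let $a_1=1+\gamma$, and define $a_2>1$ by $\CC(a_2\gamma)=\frac32\phi$. Take $\pi_i=0$, $\kappa_i=\gamma\ind_{\mc I_i}$, $\rho_1=\phi\ind_{\mc I_1}$ and
\[
\rho_2=\tfrac32\phi\,\ind_{(0,1]}+\tfrac12\phi\,\ind_{(1,2]}+\phi\,\ind_{(2,3]} .
\]
We have $\CC(\gamma+a_2\gamma)\ge\frac32\phi$ and $\CC(\gamma+a_1\gamma)=2\phi$. Hence every cut for either receiver satisfies, almost everywhere,
\[
\CC(\gamma\ind_{\mc V}+a_{i'}\gamma\ind_{\mc W})\ge\phi\ind_{\mc V}+\rho_{i'}\ind_{\mc W}.
\]
Also $\int_{\mc U}\rho_i\ge\phi|\mc U|$, because $\mc U$ is an initial part of $\mc I_i$. So $\Lambda_1,\Lambda_2\ge\phi$, and $\mc C_\nu$ is the interference-free square $[0,\phi]^2$. The total number of bits, divided by $n$, is $R_1+3R_2$ and reaches $4\phi$. Three other approaches, with the same timing and energies, behave as follows as $\gamma\to\infty$.
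\begin{itemize}
\item The scheme of~\cite{mok}, with powers $\gamma_1,\gamma_2\le\gamma$, gives at most $\CC\big(\frac{\gamma_1}{1+a_2\gamma_2}\big)+3\CC(\gamma_2)\le3\phi+\frac12$.
\item Any scheme in which Rx~1 decodes both messages by its deadline gives at most $\CC(3a_2\gamma)+\CC(\gamma+3a_2\gamma)=3\phi+O(1)$.
\item Separate codes on the three unit intervals, each decoded from its own interval, give at most $2\CC(3\gamma)+\CC(\gamma+3a_2\gamma)=\frac72\phi+O(1)$. Here we used the sum-rate bound of~\cite{sato} at Rx~1 on the middle interval.
\end{itemize}
All three losses are unbounded. The tree code avoids them because the interference up to time~2 is determined by only two thirds of the message of Tx~2.

\section{Conclusion}
For fixed burst timing, we have determined the capacity region of the two-user GIC-SDA to within half a bit per weak cross link, and hence exactly under strong interference. The same gap applies to outage when the offset is unknown. We do not claim that $\Delta$ is the smallest possible gap. For a single pair of aligned bursts with two weak links, the half-bit gap of~\cite{etw} is sharper. We have also not treated deadlines at which a receiver needs only its older bits while newer ones are already being sent.

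\section*{Appendix A; Proof of Proposition~\ref{ach}}
The stack enters through the following form of Lindley's recursion~\cite{lindley}.
\begin{lem}\label{stack}
For slots $k\le l$, the number of bits of frame $u$ that were pushed in $(k,l]$ and are still on the stack after slot $l$ is
\[
\max_{k\le k'\le l}\Big\{b_u(l)-b_u(k')-\sum_{k'<j\le l}c_{u,j}\Big\}.
\]
\end{lem}
\begin{proof}
Call this number $q(l)$. These bits lie above all older bits, so they are popped first. Thus $q(k)=0$ and $q(l)=(q(l-1)+b_u(l)-b_u(l-1)-c_{u,l})^+$. The formula follows by induction.
\end{proof}

Until Step~4 we study the \emph{ideal} system, in which no frame falls silent, and we average over the codebooks. We condition on the data. We assume $\nu_1,\nu_2\le n$, so only $O(n^2)$ slots are involved. A probability is \emph{negligible} if it is $O(n^{-k})$ for every $k$, uniformly in the data and in the values of $\nu$ under consideration.

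Apart from the markers, each received symbol is a centred Gaussian variable with variance $O(\log n)$. The probability of any rounding error in Section~IV.B is therefore negligible. We may thus analyze a decoder that knows the activation slots. Fix Rx~$i$ and a deadline $D$ with decoding slot $d$.

\emph{Step 1: Counting hypotheses.} For a hypothesis and $u\in\mc F_i$, let $k_u$ be the last slot, at most $d$, such that the hypothesis is correct on all bits of frame $u$ pushed up to that slot. Define $l_u$ in the same way for popped bits, and define $l_v$ for the popped bits of $v\in\mc F_{i'}$. Then $k_u\le l_u$. The list of these slots is the \emph{type} of the hypothesis. There are polynomially many types.

A hypothesis of a given type can be wrong in frame $u$ only on bits that were pushed after $k_u$ and not popped by $l_u$. By Lemma~\ref{stack}, the number of such bits is
\begin{equation}\label{fu}
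f_u=b_u(d)-b_u(k'_u)-\sum_{k'_u<l\le l_u}c_{u,l}
\end{equation}
for some $k'_u\in[k_u,l_u]$ that depends only on the type. In frame $v$ it can be wrong only on bits popped in $(l_v,d]$. There are at most $f_v:=\sum_{l_v<l\le d}c_{v,l}$ of these. So the type contains at most $2^F$ hypotheses, where $F:=\sum_uf_u+\sum_vf_v$.

In frame $u$, the hypothesis selects the transmitted private entry exactly when $l\le k_u$, and the transmitted common entry exactly when $l\le l_u$. In frame $v$ it selects the transmitted common entry exactly when $l\le l_v$. The other entries that it selects in slot $l$ have total received variance
\begin{equation}
\eta_l:=\sum_{u\in\mc F_i}\big(\pi_{u,l}\ind_{l>k_u}+\kappa_{u,l}\ind_{l>l_u}\big)+a_{i'}\sum_{v\in\mc F_{i'}}\kappa_{v,l}\ind_{l>l_v}.
\end{equation}

\emph{Step 2: The cut of a type.} Define
\[
t_u:=\min\big((\mc B_u\cap[k'_u/n,D])\cup\{D\}\big),\quad
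s_u:=\min\{D,\max\{t_u,l_u/n\}\},\quad s_v:=\min\{D,l_v/n\}.
\]
This is a cut. By (\ref{bdef}) and the restriction on deadlines,
\[
b_u(d)-b_u(k'_u)=nR_i\,|\mc I_u\cap(t_u,D]|+o(n).
\]
Moreover, $(t_u,s_u]\subseteq(k'_u/n,l_u/n]$, $(t_u,D]\subseteq(k_u/n,\infty)$ and $(s_u,D]\subseteq(l_u/n,\infty)$. It follows that
\begin{align}
\sum_uf_u&\le nR_iL+o(n),\label{e1}\\
F&\le n\Big(R_iL-\int_{\mc U}\rho_i+\int_{\mc W}\rho_{i'}\Big)+o(n),\label{e2}\\
\sum_{l\in\mc L}\CC(\eta_l/\sigma_l^2)&\ge n\Big(\Phi-\int_{\mc U}\rho_i+\int_{\mc W}\rho_{i'}\Big)-o(n).\label{e3}
\end{align}
The passage from sums to integrals is uniform in the type and in $\nu$, for three reasons. First, the step functions with values $\kappa_{u,l},\pi_{u,l},\rho_{u,l}$ converge in $L^1$ to the restrictions of the profile to $\mc I_u$. Second, the offset in slots, divided by $n$, is within $1/n$ of $\nu_{i'}-\nu_i$, and $d/n\to D$. Third, $(x,y)\mapsto\CC(x/(1+y))=\CC(x+y)-\CC(y)$ is Lipschitz on $[0,\infty)^2$ and increasing in $x$.

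Choose $\epsilon_n\to0$ with $\epsilon_n\ge n^{-1/4}$ so that the three error terms in (\ref{e1})--(\ref{e3}) have total size at most $n\epsilon_n$, for both receivers and all deadlines. Let
\[
\mc A_{i,n}:=\{\nu:\ \nu_1,\nu_2\le n,\ \Lambda_i(\Pi,\nu)\ge R_i+\epsilon_n^{1/4}\}.
\]
Call a type \emph{bad} if its cut has $L\ge\epsilon_n^{1/4}$. For $\nu\in\mc A_{i,n}$ and a bad type, $\Phi-R_iL\ge\epsilon_n^{1/2}$. Hence
\begin{equation}\label{margin}
F-\sum_{l\in\mc L}\CC(\eta_l/\sigma_l^2)\le-n\epsilon_n^{1/2}+n\epsilon_n .
\end{equation}

\emph{Step 3: Excluding bad types.} Let $K:=\#\mc L=O(n)$. A chi-square variable with $K$ degrees of freedom deviates from $K$ by more than $n\epsilon_n\ge n^{3/4}$ with negligible probability. The metric (\ref{metric}) of the true hypothesis is such a variable. So, outside an event of negligible probability, the chosen hypothesis has metric at most $K+n\epsilon_n$.

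Fix a bad type. Let $\bs\xi_l$ be $\bs y_{i,l}$ minus the contributions of the markers and of the transmitted entries that hypotheses of this type select. The $\bs\xi_l$ are independent $\mathrm N(0,\sigma_l^2+\eta_l)$ variables, and they are the same for all hypotheses of the type. The event
\[
\mc E:=\Big\{\sum_{l\in\mc L}\frac{\bs\xi_l^2}{\sigma_l^2+\eta_l}\ge K-n\epsilon_n\Big\}
\]
fails with negligible probability. For one hypothesis of the type, $\bs y_{i,l}-\hat{\bs x}_l=\bs\xi_l-\bs\xi'_l$. The $\bs\xi'_l$ are independent $\mathrm N(0,\eta_l)$ variables, independent of $\bs\xi$, since they are built from entries that were not transmitted. For real $x$,
\[
\EE\exp\Big(-\frac{(x-\bs\xi'_l)^2}{2\sigma_l^2}\Big)=2^{-\CC(\eta_l/\sigma_l^2)}\exp\Big(-\frac{x^2}{2(\sigma_l^2+\eta_l)}\Big).
\]
Apply Markov's inequality conditionally on $\bs\xi$. The probability that $\mc E$ occurs and this hypothesis has metric at most $K+n\epsilon_n$ is at most
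\[
e^{n\epsilon_n}\,2^{-\sum_{l\in\mc L}\CC(\eta_l/\sigma_l^2)}.
\]
Multiply by $2^F$, use (\ref{margin}), and sum over the bad types. For $\nu\in\mc A_{i,n}$, the chosen hypothesis has a bad type with negligible probability.

Suppose that its type is not bad. By (\ref{e1}), at most $n(R_i\epsilon_n^{1/4}+\epsilon_n)$ pushed bits of Tx~$i$ are wrong. In Models~B and~M none is wrong when $n$ is large. Indeed, a wrong bit forces $f_u\ge1$ for some $u$. Then $b_u(d)>b_u(k'_u)$ by (\ref{fu}), so $L\ge\theta_i$ and the type is bad. We say that the decoder \emph{fails} if it misreads a marker or makes more errors than just stated. This event depends on $\nu$ only through the activation slots.

\emph{Step 4: One code for all offsets.} The energy of the code symbols of frame $u$ has variance $O(n\log^2n)$, and its mean is at most the first term of (\ref{budget}). With probability tending to one, a marker adds $O(\sqrt n)$. By Chebyshev's inequality, the probability that some budget is exceeded tends to zero.

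Given the codebooks, add the conditional probability of this event to the conditional failure probabilities for both receivers, all deadlines, and all pairs of activation slots that arise from $\mc A_{i,n}$. There are $O(n^4)$ such pairs, so the expectation of the sum tends to zero. For each $n$, fix codebooks for which the sum is at most its expectation.

The real system agrees with the ideal one when the timing is regular and no budget is exceeded. Every $\nu$ with $R_i<\Lambda_i(\Pi,\nu)$ belongs to $\mc A_{i,n}$ for all large $n$. This proves the proposition.

\section*{Appendix B; Proof of Proposition~\ref{outer}}
We need two lemmas. Let $\bs\xi$ be a random sequence with finitely many values, and let $\bs z$ be independent white noise of unit variance. Write
\[
J_l(\bs\xi):=I(\bs\xi;\bs\xi^l+\bs z^l)=h(\bs\xi^l+\bs z^l)-h(\bs z^l),\qquad J_0(\bs\xi):=0 .
\]

\begin{lem}\label{peel}
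Let $\bs\xi_1,\ldots,\bs\xi_k$ be independent random vectors in $\mathbb R^d$, each with finitely many values. For any $l_1,\ldots,l_k\in\{0,\ldots,d\}$,
\[
J_d\Big(\sum_j\bs\xi_j\Big)\le\sum_jJ_{l_j}(\bs\xi_j)+\sum_{l=1}^d\CC\Big(\sum_{j:\,l_j<l}\Var(\bs\xi_{j,l})\Big).
\]
\end{lem}
\begin{proof}
The chain rule and the Gaussian bound on entropy give
\[
J_{l''}(\bs\xi)\le J_{l'}(\bs\xi)+\sum_{l'<l\le l''}\CC(\Var(\bs\xi_l)),\qquad l'\le l''.
\]
For independent $\bs\xi,\bs\xi'$ we also have the known inequality $J_l(\bs\xi+\bs\xi')\le J_l(\bs\xi)+J_l(\bs\xi')$; see~\cite{madiman}. Indeed, with $\bs y=\bs\xi+\bs\xi'+\bs z$,
\[
I(\bs\xi,\bs\xi';\bs y^l)=I(\bs\xi;\bs y^l)+I(\bs\xi';\bs y^l|\bs\xi)\le I(\bs\xi;\bs y^l|\bs\xi')+I(\bs\xi';\bs y^l|\bs\xi).
\]
Order the vectors so that $l_1\le\cdots\le l_k\le l_{k+1}:=d$. Put $\bs S_j:=\bs\xi_1+\cdots+\bs\xi_j$ and $\bs S_0:=0$. The two inequalities give
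\[
J_{l_{j+1}}(\bs S_j)\le J_{l_j}(\bs S_{j-1})+J_{l_j}(\bs\xi_j)+\sum_{l_j<l\le l_{j+1}}\CC(\Var(\bs S_{j,l})).
\]
Sum over $j=1,\ldots,k$.
\end{proof}

\begin{lem}\label{usc}
Let $f_n\ge0$ be integrable functions supported in a fixed compact interval. Let $\chi$ be a finite measure such that $\limsup_n\int_{\mc J}f_n\le\chi(\mc J)$ for every closed interval $\mc J$. If $f$ is the density of the absolutely continuous part of $\chi$, then $\limsup_n\int\CC(f_n)\le\int\CC(f)$.
\end{lem}
\begin{proof}
Divide the compact interval into $k$ closed intervals of equal length. Let $f^{[k]}$ equal $\chi(\mc J)/|\mc J|$ in the interior of each such $\mc J$, and zero elsewhere. By Jensen's inequality, $\limsup_n\int\CC(f_n)\le\int\CC(f^{[k]})$. As $k\to\infty$, Lebesgue's differentiation theorem gives $f^{[k]}\to f$ almost everywhere on the interval. Since $\CC(x)^2\le x$ and $\int f^{[k]}\le2\chi(\mathbb R)$, the functions $\CC(f^{[k]})$ are bounded in $L^2$. They are thus uniformly integrable, and we may pass to the limit.
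\end{proof}

We also use the identity of Guo, Shamai and Verd\'u~\cite{gsv}. For a real $\bs x$ of finite variance and an independent $\bs z\sim\mathrm N(0,1)$,
\begin{equation}\label{immse}
I(\bs x;\sqrt a\,\bs x+\bs z)=\frac{\log e}{2}\int_0^a\EE\big[\Var(\bs x\,|\,\sqrt\gamma\,\bs x+\bs z)\big]\,d\gamma ,
\end{equation}
and the integrand is nonincreasing in $\gamma$.

\emph{Step 1: Three sequences for each frame.} Fix $T$ larger than all local deadlines. We may assume that each transmitter is silent after its local slot $nT$, since this changes the signals only on an event of vanishing probability. For $u\in\mc F_i$, let $\bs w_u$ be the bits of the frame. Let $\bs x_{u,l}$ be the symbol sent in local slot $l$ if that slot is open for the frame, and zero otherwise. With fresh independent noise of unit variance, define
\[
\tilde{\bs y}_{u,l}:=\sqrt{a_i}\,\bs x_{u,l}+\tilde{\bs z}_{u,l}
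\]
and
\begin{equation}
p_{u,l}:=\EE[\bs x_{u,l}^2],\qquad
r_{u,l}:=I(\bs w_u;\tilde{\bs y}_{u,l}|\tilde{\bs y}_u^{l-1},\bs\omega_i),\qquad
m_{u,l}:=\ind_{a_i<1}\,\EE\big[\Var(\bs x_{u,l}|\tilde{\bs y}_u^{l},\bs\omega_i)\big].
\end{equation}
These numbers do not depend on $\nu$. They satisfy
\begin{equation}\label{slotlin}
m_{u,l}\le p_{u,l},\qquad a_im_{u,l}\le\ind_{a_i<1},\qquad
\tfrac{\log e}{2}\,a_im_{u,l}\le r_{u,l}\le\CC(a_ip_{u,l}).
\end{equation}
The first two inequalities come from the estimators $0$ and $\tilde{\bs y}_{u,l}/\sqrt{a_i}$. The third is (\ref{immse}), applied conditionally on $(\tilde{\bs y}_u^{l-1},\bs\omega_i)$. The last is the Gaussian bound on entropy.

\emph{Step 2: Their limits.} Let $p_u^{(n)}(t):=p_{u,\lceil nt\rceil}$, and define $m_u^{(n)}$ and $r_u^{(n)}$ likewise. All are supported in $[0,T]$, and $\sum_{u\in\mc F_i}\int p_u^{(n)}\le E_i$. By (\ref{slotlin}) and $\CC(x)^2\le x$, both $m_u^{(n)}$ and $r_u^{(n)}$ are bounded in $L^2$. Pass to a subsequence along which, for all frames of both users,
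\begin{itemize}
\item the measures $p_u^{(n)}(t)\,dt$ converge weakly to a measure $\chi_u$;
\item $m_u^{(n)}$ and $r_u^{(n)}$ converge weakly in $L^2$ to functions $m_u$ and $r_u$.
\end{itemize}
The subsequence is chosen without reference to $\nu$. Let $p_u$ be the density of the absolutely continuous part of $\chi_u$.

For every $\varepsilon>0$, the probability that frame $u$ has an open slot at scaled distance more than $\varepsilon$ from $\mc I_u$ tends to zero. By (\ref{energy}), the expected energy in such slots is $o(n)$. So $\chi_u$ is carried by $\mc I_u$.

Replace $\CC(a_ip_{u,l})$ in (\ref{slotlin}) by its upper bound $\frac{\log e}{2}a_ip_{u,l}$. The inequalities are then linear, so they pass to the limiting measures and to their absolutely continuous parts. In particular, $p_u,m_u,r_u$ vanish almost everywhere outside $\mc I_u$. Let $p_i,m_i,r_i$ be their sums over $u\in\mc F_i$. Since the windows of one user are disjoint, (\ref{lin}) holds after a change on a null set.

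\emph{Step 3: An inequality for finite $n$.} Fix $\nu$, Rx~$i$ and a deadline $D$ with decoding slot $d$. Index all sequences by the local slots of Tx~$i$. They may be started at any sufficiently early slot, since earlier outputs are independent noise. Take slots $k_u\le l_u\le d$ for $u\in\mc F_i$ and $l_v\le d$ for $v\in\mc F_{i'}$. Write $\bs y$ for $\bs y_i^d$, and $\bs w,\bs w'$ for all bits of Tx~$i$ and Tx~$i'$, respectively. Let $\bs g$ consist of $\bs\omega_1,\bs\omega_2$ and, for each $u\in\mc F_i$, the bits of frame $u$ released by slot $k_u$. We claim that
\begin{equation}\label{key}
I(\bs w;\bs y|\bs g)\le\sum_u\sum_{k_u<l\le l_u}r_{u,l}-\sum_v\sum_{l_v<l\le d}r_{v,l}+\sum_{l\le d}\CC(e_l),
\end{equation}
where
\[
e_l:=\sum_u\big(m_{u,l}\ind_{k_u<l\le l_u}+p_{u,l}\ind_{l>l_u}\big)+a_{i'}\sum_vp_{v,l}\ind_{l>l_v}.
\]

By the chain rule,
\begin{equation}\label{chain}
I(\bs w;\bs y|\bs g)=I(\bs w,\bs w';\bs y|\bs g)-I(\bs w';\bs y|\bs w,\bs\omega_1,\bs\omega_2).
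\end{equation}
In the last term, the signal of Tx~$i$ can be subtracted from $\bs y$. Given $\bs\omega_{i'}$, the frames of Tx~$i'$ are independent and occupy disjoint slots. Hence
\begin{equation}\label{leak}
I(\bs w';\bs y|\bs w,\bs\omega_1,\bs\omega_2)=\sum_vI(\bs w_v;\tilde{\bs y}_v^d|\bs\omega_{i'})=\sum_v\sum_{l\le d}r_{v,l}.
\end{equation}
Next, $\bs x_{u,l}$ is a function of $\bs g$ for $l\le k_u$. For later slots, $h(\tilde{\bs y}_{u,l}|\tilde{\bs y}_u^{l-1},\bs g)\le h(\tilde{\bs y}_{u,l}|\tilde{\bs y}_u^{l-1},\bs\omega_i)$. Therefore
\begin{equation}\label{own}
I(\bs w_u;\tilde{\bs y}_u^{l_u}|\bs g)\le\sum_{k_u<l\le l_u}r_{u,l}.
\end{equation}
In view of (\ref{chain})--(\ref{own}), the claim follows once we show that
\begin{equation}\label{total}
I(\bs w,\bs w';\bs y|\bs g)\le\sum_uI(\bs w_u;\tilde{\bs y}_u^{l_u}|\bs g)+\sum_v\sum_{l\le l_v}r_{v,l}+\sum_{l\le d}\CC(e_l).
\end{equation}
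There are two cases.
\begin{itemize}
\item Let $a_i\ge1$. Given $\bs g$, the vectors $\bs x_u$ and $\sqrt{a_{i'}}\bs x_v$ are independent and have finitely many values. Apply Lemma~\ref{peel} to them with the slots $l_u$ and $l_v$, and average over $\bs g$. A Gaussian channel with gain $1$ is a degraded version of one with gain $\sqrt{a_i}$, so $J_{l_u}(\bs x_u)\le J_{l_u}(\sqrt{a_i}\bs x_u)$. The average of the right side is $I(\bs w_u;\tilde{\bs y}_u^{l_u}|\bs g)$. The average of $J_{l_v}(\sqrt{a_{i'}}\bs x_v)$ is $\sum_{l\le l_v}r_{v,l}$. Jensen's inequality, applied to the variance terms, gives (\ref{total}).
\item Let $a_i<1$. Put $\bs g':=(\bs g,(\tilde{\bs y}_u^{l_u})_{u\in\mc F_i})$. Since the frames are independent given $\bs g$,
\[
I(\bs w,\bs w';\bs y|\bs g)\le\sum_uI(\bs w_u;\tilde{\bs y}_u^{l_u}|\bs g)+I(\bs w,\bs w';\bs y|\bs g').
\]
Given $\bs g'$, the frames are still independent, and the law of $\bs x_v$ is its law given $\bs\omega_{i'}$. Apply Lemma~\ref{peel} conditionally on $\bs g'$, with an empty initial segment for each $\bs x_u$ and the slot $l_v$ for each $\sqrt{a_{i'}}\bs x_v$. The quantity $\EE[\Var(\bs x_{u,l}|\bs g')]$ is zero for $l\le k_u$, at most $m_{u,l}$ for $k_u<l\le l_u$, and at most $p_{u,l}$ for $l>l_u$. Averaging and Jensen's inequality again give (\ref{total}).
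\end{itemize}

\emph{Step 4: Passing to the limit.} Let user~$i$ be reliable at $\nu$, and take a cut with deadline $D$. With $\zeta_n\to0$ sufficiently slowly, choose
\[
k_u:=\min\{d,\lfloor n(t_u-\zeta_n)\rfloor\},\qquad l_u:=\min\{d,\lfloor ns_u\rfloor\},\qquad l_v:=\min\{d,\lfloor ns_v\rfloor\}.
\]
Because $t_u\in\mc B_u\cup\{D\}$, the expected number of bits of frame $u$ released by slot $k_u$ is at most $nR_i|\mc I_u\cap(-\infty,t_u]|+o(n)$. The number of its due bits is $nR_i|\mc I_u\cap(-\infty,D]|+o(n)$. Hence the due bits $\bs w^*$ satisfy $H(\bs w^*|\bs g)\ge nR_iL-o(n)$.

Fano's inequality for each due bit, together with concavity of the binary entropy, gives $H(\bs w^*|\bs y,\bs g)=o(n)$. Thus
\begin{equation}\label{fano}
I(\bs w;\bs y|\bs g)\ge nR_iL-o(n).
\end{equation}

Divide (\ref{key}) by $n$ and follow the subsequence of Step~2. Each of the first two terms is a sum of integrals of functions $r^{(n)}$ over intervals whose local endpoints converge. By weak convergence in $L^2$, these terms tend to $\int_{\mc U}r_i$ and $-\int_{\mc W}r_{i'}$.

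The last term is $\int\CC(f_n)$, where $f_n(t):=e_{\lceil nt\rceil}$ for $t\le d/n$ and $f_n(t):=0$ otherwise. Let $\chi$ be the sum, over all $u$ and $v$, of the measure $m_u(t)\,dt$ restricted to $[t_u,s_u]$, the measure $\chi_u$ restricted to $[s_u,D]$, and the translated measure $a_{i'}\chi_v$ restricted to $[s_v,D]$. The portmanteau theorem, applied to closed neighbourhoods that shrink to these intervals, gives $\limsup_n\int_{\mc J}f_n\le\chi(\mc J)$ for every closed interval $\mc J$. The absolutely continuous part of $\chi$ has density
\[
m_i\ind_{\mc U}+p_i\ind_{\mc V}+a_{i'}p_{i'}\ind_{\mc W}.
\]
Lemma~\ref{usc}, (\ref{key}) and (\ref{fano}) now give (\ref{Phibar}).

\section*{Appendix C; Proof of Corollary~\ref{region}}
Let a step profile satisfy (\ref{finite}), and let $R_i>0$. We show that $R_iL\le\Phi$ for every cut for Rx~$i$. A time $s_v$ to the left of the grid can be moved to the first grid point without changing $\mc W$. Fix $D$. Fix also each $t_u$ in Models~B and~M, and in Model~G if $t_u=D$. These fixed times are grid points.

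Assign each remaining time to a closed cell, and fix the order of the times within each cell, consistently with the definition of a cut. The resulting sets of cuts cover all cuts. Each set is a product of simplices of the form $\{g\le x_1\le\cdots\le x_k\le g'\}$, where $[g,g']$ is a cell. Its vertices are grid cuts, and $\Phi-R_iL$ is affine on it. So $\Phi-R_iL\ge0$ throughout, and $\Lambda_i\ge R_i$.

By Theorem~\ref{main}(a), both users can be made reliable at the rates $(\beta R_1,\beta R_2)$ for every $\beta\in(0,1)$; a user of rate zero is trivially reliable. Thus $\mc R_\nu\subseteq\mc C_\nu$.

Conversely, let both users be reliable at $\nu$. Replace the functions of Proposition~\ref{outer} by their averages on each cell. The linear constraints (\ref{lin}) are preserved. For a grid cut, the sets $\mc U,\mc V,\mc W$ are unions of cells up to null sets. The first two terms of $\overline\Phi$ are therefore unchanged, and the third does not decrease, by Jensen's inequality. Proposition~\ref{gap} turns the averaged functions into a step profile with $\Phi\ge(R_i-\Delta)L$ for all grid cuts. This proves the second assertion.

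Finally, let $a_1,a_2\ge1$. Then $\Delta=0$, and (\ref{lin}) forces $\pi_i=m_i=0$. With $\pi_1=\pi_2=0$, the value $\Phi$ is concave in the remaining variables of the profile, so the constraints (\ref{finite}) are convex.

\end{document}
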